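# The Eigenvalue Bound Holds for the BSC Pseudoweight

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a regular parity-check matrix with connected Tanner graph, the eigenvalue bound $\delta$ of Tanner, Vontobel and Koetter is a lower bound on the minimum distance and on the minimum AWGNC pseudoweight. We prove that it also bounds the minimum BSC pseudoweight, with no loss. Linear-programming decoding therefore corrects every pattern of fewer than $\delta/2$ errors. Both pseudoweights belong to a family of Chernoff-type weights, and we determine exactly which members of this family obey the bound up to a constant factor. The max-fractional weight, in contrast, can be of order $\sqrt\delta$. For each fixed $\nu\ge3$ we also construct codes of length $n$, rate tending to one and minimum distance $4n^{1-2/\nu}$ that meet the bound. Their AWGNC and BSC pseudocodeword redundancies are $O(n\log n)$.

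## I. Introduction

The failures of linear-programming (LP) decoding [1] of a binary linear code are governed by the pseudocodewords of its parity-check matrix [2]. Their effect is measured by a *pseudoweight*, which takes different forms on the additive white Gaussian noise channel (AWGNC) and on the binary symmetric channel (BSC) [3]. The *pseudocodeword redundancy* counts the rows needed to raise the minimum pseudoweight to the minimum distance $d$.

Tanner [4] bounded $d$ from below by a quantity $\delta$ computed from the two largest eigenvalues of $H^TH$, where $H$ is a regular parity-check matrix with connected Tanner graph. Vontobel and Koetter [5] extended the bound to the AWGNC pseudoweight; see [6] for the quasi-cyclic case. Zumbrägel, Flanagan and Skachek [7], [8] listed the cyclic codes of length at most 250 whose full circulant matrix has $\delta=d$, and so bounded their AWGNC pseudocodeword redundancy. We ask whether $\delta=d$ also bounds the BSC pseudocodeword redundancy and, more generally, which pseudoweights the eigenvalue bound controls.

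The data in [7] point both ways. For the listed cyclic codes even the max-fractional weight equals $d$, by the bounds in [8]. On the other hand, the $[7,4,3]$ Hamming code shows that the minimum BSC pseudoweight can be smaller than the AWGNC one.

Earlier methods do not settle the question. Applying the Cauchy–Schwarz inequality to [5] gives $\delta/2$ for the BSC. The tree bound [9] uses only girth and column weight. The expansion bounds for ordinary parity checks [10], [11] need an expansion factor above $2/3$, whereas the factor that the eigenvalues guarantee [12] for sets of size $\delta/2$ can be arbitrarily close to $1/2$. Kelley and Sridhara [11] also give spectral BSC bounds for expander codes with stronger local codes, and Zumbrägel [13] discusses the eigenvalue approach for bit-flipping decoding.

After the definitions in Section II and some preparation in Section III, we prove in Section IV that the minimum BSC pseudoweight is at least $\delta$. The new step is to apply the quadratic argument of [5] to a nonlinear image of the pseudocodeword. Section V gives two families of codes that meet the bound and whose BSC pseudoweight does not follow from the max-fractional weight. Section VI determines how far the bound extends to other weights.

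## II. General Settings

Let $H$ be an $m\times n$ binary matrix, and let $\mathcal C=\ker H$ over $\mathbb F_2$ have minimum distance $d$. We write $\mathcal I_j$ for the support of row $j$. The *fundamental cone* $\mathcal K(H)$ consists of the vectors $x\in\mathbb R^n_{\ge0}$, called *pseudocodewords*, with

$$x_\ell\le\sum_{i\in\mathcal I_j\setminus\{\ell\}}x_i\qquad\text{for all } j \text{ and all }\ell\in\mathcal I_j. \tag{1}$$

For nonzero $x\ge0$, let $\Phi(k)$ be the sum of the $k$ largest entries of $x$, and extend $\Phi$ to $[0,n]$ by linear interpolation. Then

$$\mathsf w_{\rm AWGNC}(x)=\frac{(\sum_i x_i)^2}{\sum_i x_i^2},\qquad \mathsf w_{\rm BSC}(x)=2\,\Phi^{-1}\!\Big(\frac{\Phi(n)}2\Big),\qquad \mathsf w_{\text{max-frac}}(x)=\frac{\sum_i x_i}{\max_i x_i}.$$

For each weight, $\mathsf w^{\min}(H)$ is its infimum over $\mathcal K(H)\setminus\{0\}$. This is at most $d$. The *pseudocodeword redundancy* $\rho(\mathcal C)$ is the least number of rows of a parity-check matrix of $\mathcal C$ with $\mathsf w^{\min}=d$, or $\infty$ if there is no such matrix.

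We call $H$ *$(w_c,w_r)$-regular* if all columns have weight $w_c$ and all rows have weight $w_r\ge2$, and *connected* if its Tanner graph is connected. For such a matrix, the real matrix $L=H^TH$ has the simple largest eigenvalue $\mu_1=w_cw_r$, with the all-one eigenvector. Let $\mu_2$ be its second largest eigenvalue, and put

$$\delta(H)=n\cdot\frac{2w_c-\mu_2}{\mu_1-\mu_2}. \tag{2}$$

The matrix *meets the eigenvalue bound* if $\delta(H)=d$.

To treat several channels together, call $V:\mathbb R\to\mathbb R$ a *profile* if it is even and convex with $V(0)=0$ and $V(1)=1$. Define

$$\mathsf w_V(x)=\sup_{\lambda>0}\ \sum_{i=1}^n\big(1-V(\lambda x_i-1)\big). \tag{3}$$

On binary vectors this is the Hamming weight.

The definition comes from the Chernoff bound. Consider a memoryless binary-input output-symmetric channel, and let $\gamma$ be the log-likelihood ratio when $0$ is sent. Assume that all exponential moments of $\gamma$ are finite and that the Bhattacharyya parameter $B=\mathbb E\,e^{-\gamma/2}$ is less than $1$. Then

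$$V(s)=1-\log_B\mathbb E\,e^{-(1+s)\gamma/2}$$

is a profile, which we call the *profile of the channel*. For independent copies $\gamma_i$ of $\gamma$ we have

$$\Pr\Big[\sum_i\gamma_ix_i\le0\Big]\le\inf_{\lambda>0}\prod_i\mathbb E\,e^{-\lambda x_i\gamma/2}=B^{\mathsf w_V(x)}. \tag{4}$$

## III. Basic Results

The two usual pseudoweights are special cases of (3).

**Lemma III.1.** *For $V(s)=s^2$ we have $\mathsf w_V=\mathsf w_{\rm AWGNC}$, and for $V(s)=|s|$ we have $\mathsf w_V=\mathsf w_{\rm BSC}$.*

*Proof.* In the first case the sum in (3) is $2\lambda\sum x_i-\lambda^2\sum x_i^2$, whose maximum is $\mathsf w_{\rm AWGNC}(x)$.

For the second case, assume $x_1\ge\dots\ge x_n$ and put $\xi=\mathsf w_{\rm BSC}(x)/2$. The numbers $\beta_i=\min\{1,\max\{0,\xi-i+1\}\}$ satisfy $\sum\beta_i=\xi$ and $\sum\beta_ix_i=\frac12\sum x_i$. For every $t$,

$$1-|t-1|=\min\{t,2-t\}\le t+2\beta_i(1-t).$$

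Substituting $t=\lambda x_i$ and summing shows that the sum in (3) is at most $2\xi$. For $\lambda=1/x_{\lceil\xi\rceil}$, equality holds in every term. ∎

Let $\mathcal R(H)$ be the set of $f\in\mathbb R^n_{\ge0}$ such that

$$\Big(\sum_{i\in\mathcal I_j}f_i\Big)^2\ge2\sum_{i\in\mathcal I_j}f_i^2\qquad\text{for all } j. \tag{5}$$

Multiplying (1) by $x_\ell$ and summing over $\ell$ gives $\mathcal K(H)\subseteq\mathcal R(H)$. The argument of [4], [5] needs only (5), as we now recall.

**Lemma III.2.** *If $H$ is regular and connected, then $\mathsf w_{\rm AWGNC}(f)\ge\delta(H)$ for all nonzero $f\in\mathcal R(H)$.*

*Proof.* Sum (5) over all rows, and decompose $f$ along the all-one vector and its orthogonal complement. This gives

$$2w_c\sum_if_i^2\le fLf^T\le\mu_2\sum_if_i^2+\frac{\mu_1-\mu_2}{n}\Big(\sum_if_i\Big)^2.\qquad∎$$

For upper bounds we use the canonical completion of [2].

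**Lemma III.3.** *If $H$ is $(w_c,w_r)$-regular and connected, then for every integer $J\ge1$ there is a pseudocodeword with largest entry $1$ and entry sum at most*

$$\sum_{j=0}^{J-1}w_c^{\,j}+\frac{n}{(w_r-1)^J}.$$

*Proof.* Fix a root coordinate. Give the value $(w_r-1)^{-j}$ to each coordinate at distance $2j$ from the root in the Tanner graph. Values in a common row differ by a factor of at most $w_r-1$, so (1) holds. There are at most $(w_c(w_r-1))^j$ coordinates at distance $2j$, and those with $j\ge J$ have value at most $(w_r-1)^{-J}$. ∎

## IV. The Eigenvalue Bound for the BSC

We work with the profile $V_*(s)=\max\{|s|,s^2\}$, which dominates both profiles of Lemma III.1. Define

$$F(t)=\begin{cases}1-\sqrt{1-t},&0\le t\le1,\\ 1+\sqrt{t-1},&1\le t\le2,\\ t,&t\ge2.\end{cases}$$

This function is continuous and increasing, with $F(0)=0$. For all $t\ge0$ it satisfies

$$F(t)\ge t/2\qquad\text{and}\qquad 2F(t)-F(t)^2=1-V_*(t-1). \tag{6}$$

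Applying $F$ to the entries of a pseudocodeword may destroy (1), as the triple $(1,\frac12,\frac12)$ shows. However, the weaker condition (5) always survives.

**Lemma IV.1.** *For every $H$ and every $x\in\mathcal K(H)$, the vector $(F(x_1),\dots,F(x_n))$ lies in $\mathcal R(H)$.*

*Proof.* Let $t_1\ge t_2\ge\cdots$ be the entries of $x$ in one row, padded with zeros if necessary. Thus $t_1\le\sum_{i\ge2}t_i$. Put $f_i=F(t_i)$. We must show that

$$G=\Big(\sum_if_i\Big)^2-2\sum_if_i^2\ge0.$$

Let $\Delta=t_1-t_2$ and $R=\sum_{i\ge3}f_i$. Then $\sum_{i\ge3}f_i^2\le f_2R$, and (6) gives $2R\ge\sum_{i\ge3}t_i\ge\Delta$. Hence

$$\begin{aligned}G&=-(f_1-f_2)^2+2(f_1+f_2)R+R^2-2\sum_{i\ge3}f_i^2\\ &\ge f_1\Delta-(f_1-f_2)^2.\end{aligned}\tag{7}$$

We distinguish three cases.

*Case 1: $t_1\le1$.* Here $t_i=2f_i-f_i^2$, so $\Delta=(f_1-f_2)(2-f_1-f_2)$. Since $f_1\le1$,

$$f_1(2-f_1-f_2)\ge f_1(1-f_2)\ge f_1-f_2.$$

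Therefore $G\ge0$ by (7).

*Case 2: $t_2\ge1$.* For $t\ge1$ we have $F(t)=1+g(t-1)$, where $g(s)=\max\{\sqrt s,s\}$. Since $g(s)/s$ is non-increasing, $g$ is subadditive, and so $f_1-f_2\le g(\Delta)$. If $\Delta\le1$, then $(f_1-f_2)^2\le\Delta\le f_1\Delta$. If $\Delta>1$, then $(f_1-f_2)^2\le(f_1-f_2)\Delta\le f_1\Delta$. Again $G\ge0$ by (7).

*Case 3: $t_2<1<t_1$.* Put $A=\sum_{i\ge2}f_i$. For $i\ge2$ we have $f_i^2=2f_i-t_i$. Thus $\sum_{i\ge2}f_i^2\le2A-t_1$, and in particular $2A\ge t_1$. It follows that

$$G\ge(f_1+A)^2-2f_1^2-4A+2t_1.$$

If $t_1\le2$, then $t_1=1+(f_1-1)^2$ and the right-hand side equals $(f_1+A-2)^2$. If $t_1>2$, then $f_1=t_1$ and it equals $A^2+(t_1-2)(2A-t_1)$. Both expressions are non-negative. ∎

We can now prove the main result.

**Theorem IV.2.** *Let $H$ be regular and connected, and let $V$ be a profile with $V(s)\le s^2$ for all $s\ge1$. Then $\mathsf w_V^{\min}(H)\ge\delta(H)$. In particular,*

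$$\mathsf w^{\min}_{\rm BSC}(H)\ \ge\ n\cdot\frac{2w_c-\mu_2}{\mu_1-\mu_2}.$$

*Proof.* We may assume that $\delta=\delta(H)$ is positive. By convexity $V(s)\le|s|$ on $[-1,1]$, so $V\le V_*$ everywhere.

Let $x\in\mathcal K(H)$ be nonzero. The function $\lambda\mapsto\sum_iF(\lambda x_i)$ is continuous, vanishes at $0$ and tends to infinity. Choose $\lambda>0$ so that the numbers $f_i=F(\lambda x_i)$ have sum $\delta$.

Since $\lambda x\in\mathcal K(H)$, Lemma IV.1 gives $f\in\mathcal R(H)$. Lemma III.2 then gives $\sum f_i^2\le\delta$. By (6),

$$\mathsf w_V(x)\ge\sum_i\big(1-V_*(\lambda x_i-1)\big)=2\sum_if_i-\sum_if_i^2\ge\delta.$$

The BSC statement follows from Lemma III.1. ∎

*Remark.* Regularity and connectedness enter only through Lemma III.2. For an arbitrary $H$, the same proof turns any lower bound on $\mathsf w_{\rm AWGNC}$ over $\mathcal R(H)\setminus\{0\}$ into the same lower bound on $\mathsf w^{\min}_{\rm BSC}(H)$.

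**Corollary IV.3.** *Let $H$ be regular and connected, with $m$ rows.*

*(a) LP decoding corrects every pattern of $e$ errors and $e'$ erasures with $2e+e'<\delta(H)$.*

*(b) If $H$ meets the eigenvalue bound, then $\mathsf w^{\min}_{\rm BSC}(H)=d$ and $\rho_{\rm BSC}(\mathcal C)\le m$.*

*Proof.* By [1] we may assume that the zero word is sent, and it suffices to show that $\sum\gamma_ix_i>0$ for all nonzero $x\in\mathcal K(H)$. Here $\gamma_i$ is $1$, $0$ or $-1$ at a correct, erased or flipped position, respectively. Since $1-|t-1|\le\gamma_it+1-\gamma_i$, the value $\lambda$ from the preceding proof satisfies

$$\delta(H)\le\lambda\sum_i\gamma_ix_i+2e+e'.$$

This proves (a). Part (b) follows from $\delta(H)\le\mathsf w^{\min}_{\rm BSC}(H)\le d$. ∎

The theorem also applies at each fixed crossover probability.

**Corollary IV.4.** *Let $H$ be regular and connected, and send the zero word over a BSC with crossover probability $0<p<1/2$. Then each nonzero $x\in\mathcal K(H)$ satisfies*

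$$\Pr\Big[\sum_i\gamma_ix_i\le0\Big]\le\Big(2\sqrt{p(1-p)}\Big)^{\delta(H)}.$$

*Proof.* Let $e^{2a}=(1-p)/p$. The channel has $B=2\sqrt{p(1-p)}$ and profile $V(s)=\ln\cosh(as)/\ln\cosh a$. For $s\ge1$, concavity of $\tanh$ on $[0,\infty)$ gives

$$\ln\cosh(as)=\int_0^as\tanh(su)\,du\le s^2\ln\cosh a.$$

Now apply Theorem IV.2 and (4). ∎

Thus each individual pseudocodeword obeys the Bhattacharyya bound of a codeword of weight $\delta(H)$.

## V. Codes Meeting the Eigenvalue Bound

The inequality $\mathsf w_{\text{max-frac}}\le\mathsf w_{\rm BSC}$ of [2] is a common way to bound the BSC pseudoweight. We present two families for which it is insufficient, while Theorem IV.2 gives the exact value.

### A. Lines in Affine Spaces

Let $q=2^e$ and $\nu\ge3$, and let $D$ be a list of $w$ nonzero vectors of $\mathbb F_q^\nu$, with repetitions allowed. The columns of the matrix $H(D)$ are indexed by $\mathbb F_q^\nu$. For each entry $v$ of $D$, it has one row for each affine line with direction $v$. So $H(D)$ is $(w,q)$-regular, with $n=q^\nu$ columns and $wq^{\nu-1}$ rows.

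**Lemma V.1.** *Let $h$ be the largest number of entries of $D$ on which a nonzero linear form vanishes.*

*(a) If $h<w$, then $H(D)$ is connected and*

$$\delta(H(D))=q^{\nu-1}\,\frac{2w-qh}{w-h}.$$

*(b) For fixed $\nu$, the rate of $\ker H(D)$ tends to $1$ as $q\to\infty$, uniformly in $D$.*

Part (b) is due to Guo, Kopparty and Sudan [14]; we include a short proof.

*Proof.* (a) The characters $u\mapsto(-1)^{\operatorname{Tr}(z\cdot u)}$, for $z\in\mathbb F_q^\nu$, form an eigenbasis of $L$. The eigenvalue belonging to $z$ is $q$ times the number of entries $v$ of $D$ with $z\cdot v=0$. Thus $\mu_1=qw$ is simple, which implies connectedness, and $\mu_2=qh$.

(b) Put $\ell=\lceil\log_2\nu\rceil$. Consider a monomial $\prod X_i^{a_i}$ with $0\le a_i<q$ whose exponents all have zeros in a common window of $\ell$ consecutive binary positions, out of $e$. By Lucas' theorem, its restriction to a line $c\mapsto u+cv$ is a combination of powers $c^{\sum b_i}$, where the $b_i<q$ also have zeros in this window. Such a power sums to zero over $\mathbb F_q$ unless $\sum b_i$ is a positive multiple of $q-1$.

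Rotate the $e$ binary digits so that the window is on top. This multiplies each $b_i$ by the same power of $2$ modulo $q-1$. The rotated numbers have sum at most $\nu(2^{e-\ell}-1)<q-1$. Hence $q-1$ divides $\sum b_i$ only if all $b_i$ vanish, and the monomial lies in the kernel of $H(D)$ over $\mathbb F_q$.

These monomials are linearly independent as functions. Considering disjoint windows shows that there are at least $q^\nu\big(1-(1-2^{-\ell\nu})^{\lfloor e/\ell\rfloor}\big)$ of them. Finally, $H(D)$ has the same rank over $\mathbb F_q$ and over $\mathbb F_2$. ∎

Apart from the repetition codes, all codes in the eigenvalue tables of [7] have $d\le\sqrt n+2$. If cyclicity is not required, the bound can be met at much larger distances, even at high rate.

**Theorem V.2.** *Fix $\nu\ge3$. For every $q=2^e\ge8$ there is a regular connected matrix $H$, with $n=q^\nu$ columns and at most $8n\ln n$ rows, such that*

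$$\delta(H)=\mathsf w^{\min}_{\rm BSC}(H)=\mathsf w^{\min}_{\rm AWGNC}(H)=d=4n^{1-2/\nu}.$$

*Hence $\rho_{\rm BSC}(\mathcal C)$ and $\rho_{\rm AWGNC}(\mathcal C)$ are at most $8n\ln n$. As $q\to\infty$, the rate tends to $1$ and $\mathsf w^{\min}_{\text{max-frac}}(H)\le n^{1/2+o(1)}$.*

*Proof.* We start from the regular hyperoval

$$O=\{(1,t,t^2):t\in\mathbb F_q\}\cup\{(0,1,0),(0,0,1)\}.$$

A nonzero linear form on $\mathbb F_q^3$ vanishes on at most two of these $q+2$ vectors, and the first coordinate vanishes on exactly two. Put $K=\lceil6\ln n\rceil$. For each $o\in O$, place $K$ vectors $(o,y)$ in $D$, where all the $y\in\mathbb F_q^{\nu-3}$ are independent and uniform. Then $H=H(D)$ has $K(q+2)q^{\nu-1}\le8n\ln n$ rows.

Consider a nonzero linear form on $\mathbb F_q^\nu$. If it involves only the first three coordinates, it vanishes on at most $2K$ entries of $D$, and this value occurs. Otherwise its number $X$ of zeros in $D$ is binomial with mean $K(q+2)/q\le1.25K$, so

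$$\Pr[X>2K]\le1.6^{-2K}\,\mathbb E\,1.6^X\le1.6^{-2K}\exp(0.75K)\le\exp(-0.19K)<1/n.$$

By the union bound we can fix $D$ with $h=2K$. Lemma V.1 then gives $\delta(H)=4q^{\nu-2}$ and the statement about the rate.

Next we find a codeword of this weight. The set

$$S=\{(a,\,t,\,t^2+b):a,b\in\mathbb F_2,\ t\in\mathbb F_q\}$$

is an additive group of order $4q$. For each $o\in O$, inspection shows that $co\in S$ if and only if $c\in\mathbb F_2$. Thus the group $S\times\mathbb F_q^{\nu-3}$ meets $\mathbb F_qv$ in exactly two points for each $v$ in $D$. It therefore meets each line with direction $v$ in zero or two points, so it is the support of a codeword. This gives $d\le\delta(H)$, and Theorem IV.2 yields the stated equalities.

The last claim is Lemma III.3 with $J=\lceil\nu/2\rceil$, $w_r=q$ and $w_c=q^{1+o(1)}$. ∎

*Remark.* For $\nu=3$ nothing is random and one can take $K=1$. Then $H$ is the incidence matrix of the generalized quadrangle $T_2^*(O)$. Its code was studied in [15], and we claim no novelty for the value $d=4q$. The tree bound [9] gives $\mathsf w^{\min}_{\rm BSC}\ge2q+4$ for this matrix, whereas the true value is $4q$.

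### B. Elliptic Quadrics

In the next family the max-fractional weight is too small for *every* parity-check matrix of the code.

Let $a=2^\ell$ with $\ell\ge1$, and let $Q$ be a nondegenerate elliptic quadratic form on $\mathbb F_2^{2\ell+4}$ with polar form $b$. The *points* are the nonzero zeros of $Q$, and the *lines* are the triples of points with sum zero. We use the following standard facts [16].

- There are $n=(4a+1)(2a-1)$ points, each on $w_c=(2a+1)(a-1)$ lines.
- Distinct points $u,v$ are collinear if and only if $b(u,v)=0$.
- The collinearity graph is connected, with eigenvalues $2w_c$, $a-1$ and $-2a-1$.
- A non-tangent hyperplane contains $4a^2-1$ points.

**Proposition V.3.** *The line–point incidence matrix $H$ meets the eigenvalue bound, with $d=4a^2-2a$. Its code satisfies $\rho_{\rm BSC}(\mathcal C)\le nw_c/3$ and $\rho_{\text{max-frac}}(\mathcal C)=\infty$.*

*Proof.* The matrix $L-w_cI$ is the adjacency matrix of the collinearity graph. Hence $\mu_1=3w_c$ and $\mu_2=w_c+a-1$, which gives $\delta(H)=4a^2-2a$. The points outside a non-tangent hyperplane form a codeword of this weight. So Corollary IV.3(b) applies.

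Fix a point $v$ and put $x_v=1$. For $u\ne v$, put $x_u=\frac12$ if $b(u,v)=0$, and $x_u=\frac14$ otherwise. These two values occur $2w_c$ and $4a^2$ times, so $\mathsf w_{\text{max-frac}}(x)=3a^2-a<d$.

It remains to check (1) on the support $W$ of an arbitrary nonzero dual codeword. The points of $W$ sum to zero, so $|W|\ge3$. This settles (1) at every $u\ne v$. Now let $v\in W$. The number of $u\in W$ with $b(u,v)=1$ is even. If this number is $0$ or at least $4$, the entries on $W\setminus\{v\}$ sum to at least $1$. If it is $2$, then $W$ is not a line, so it contains a further point of value $\frac12$, and the sum is again at least $1$. ∎

The first member of this family has length $27$ and minimum distance $12$.

## VI. Limits of the Eigenvalue Bound

We first determine, up to a constant factor, what the eigenvalue bound implies for the max-fractional weight.

**Proposition VI.1.** *Every regular connected $H$ with $\delta(H)>0$ satisfies $\mathsf w^{\min}_{\text{max-frac}}(H)\ge\sqrt{\delta(H)}$. Conversely, for every $q=2^e\ge8$ there is a regular connected matrix $H_q$ with $\delta(H_q)\ge2q^2/3$ that has a pseudocodeword with largest entry $1$ and entry sum at most $5q$. The rates of these codes tend to $1$.*

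*Proof.* Since $\max_i x_i^2\le\sum_i x_i^2$, we have $\mathsf w_{\text{max-frac}}(x)^2\ge\mathsf w_{\rm AWGNC}(x)$. This proves the first claim.

By Denniston's theorem [17], $PG(2,q)$ contains a set of $3q+4$ points that meets every line in $0$ or $4$ points. Let $D$ consist of representatives of these points in $\mathbb F_q^3$, and put $H_q=H(D)$. Lemma V.1 gives $\delta(H_q)=q(2q+8)/3$ and the statement about the rate. Lemma III.3 with $J=2$ gives a pseudocodeword with largest entry $1$ and entry sum at most

$$1+(3q+4)+\frac{q^3}{(q-1)^2}\le4q+8\le5q.\qquad∎$$

The same matrices show that the quadratic growth condition in Theorem IV.2 is of the right order.

**Theorem VI.2.** *For a profile $V$, the following are equivalent.*

*(a) There is a constant $c>0$ such that $\mathsf w_V^{\min}(H)\ge c\,\delta(H)$ for all regular connected $H$.*

*(b) $V(s)=O(s^2)$ as $s\to\infty$.*

*Proof.* Assume (b), and choose $C\ge1$ with $V(s)\le Cs^2$ for $s\ge1$. Together with $V(s)\le|s|$ on $[-1,1]$, this gives $1-V(t-1)\ge t-Ct^2$ for all $t\ge0$. Therefore $\mathsf w_V\ge\mathsf w_{\rm AWGNC}/(4C)$, and (a) follows from Lemma III.2.

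Now assume that (b) fails. Let $\theta\ge1$ be the right derivative of $V$ at $1$. Since $V$ is even and convex, $1-V(t-1)\le\theta t$ for all $t\ge0$. Given $A\ge160\,\theta$, choose $\sigma\ge1$ with $V(\sigma)\ge A\sigma^2$. Let $q$ be the power of $2$ with

$$\frac{A\sigma}{20\theta}<q\le\frac{A\sigma}{10\theta}.$$

Then $q\ge8$. Take $H_q$ and its pseudocodeword $x$ from Proposition VI.1.

For $\lambda\le2\sigma$, the sum in (3) is at most $5\theta q\lambda\le10\theta q\sigma$. For $\lambda>2\sigma$ we have $\lambda-1\ge\lambda/2>\sigma$, so convexity gives

$$V(\lambda-1)\ge A\sigma(\lambda-1)\ge A\sigma\lambda/2\ge5\theta q\lambda.$$

Treating an entry $x_i=1$ separately, the sum in (3) is then at most $5\theta q\lambda+1-V(\lambda-1)\le1$. Consequently,

$$\mathsf w_V(x)\le10\theta q\sigma\le\frac{200\,\theta^2q^2}{A}\le\frac{300\,\theta^2}{A}\,\delta(H_q).$$

Since $A$ can be arbitrarily large, (a) fails. ∎

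For the profiles $V(s)=|s|^p$ with $p\ge1$, Theorems IV.2 and VI.2 give a complete answer. The eigenvalue bound holds without loss from $p=1$ (the BSC) to $p=2$ (the AWGNC), and it fails by an unbounded factor for every $p>2$.
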